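# Elicitation complexity of coherent tail risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tail risk measure applies another risk measure, its generator, to the part of a loss distribution above a quantile. Fissler, Liu, Wang and Wei asked whether this raises the elicitation complexity by at most one, as it does when the mean is turned into Expected Shortfall. We show that no additive bound holds, even for coherent risk measures. We use identifiable reports and continuous, compactly supported distributions, with a unique quantile in the case of the tail risk measure. For every $n$, we construct a coherent generator of complexity at most $4n+1$ whose tail risk measure has complexity at least $5n+2$ at every level. This lower bound assumes no regularity of scores or reports. If instead the generator has a $k$-dimensional report with a nonnegative, locally Lipschitz score and a moment bound, then $k+2$ dimensions suffice. An explicit coherent generator with $k=2$ needs all four.

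**Key-words:** Tail risk measures, coherence, elicitation complexity, identifiability, Bayes risk

**MSC Classification:** 91G70; 62C05

## 1 Introduction

Capital requirements for banks and insurers rest on risk measures that depend only on losses above a quantile. Liu and Wang (2021) showed that such a measure has the form $\rho(F)=\rho^*(F_p)$. Here $F_p$ is the distribution beyond the $p$-quantile, and $\rho^*$ is called the generator. They also showed that $\rho$ is coherent if and only if $\rho^*$ is. The leading example is Expected Shortfall (ES), which is generated by the mean.

To fit or compare forecasts of a risk measure by a score, one often has to forecast other quantities with it. The least total number is its elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021). It is one for the mean and two for ES (Fissler and Ziegel, 2016; Frongillo and Kash, 2021).

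Fissler et al. (2024) extended the example of ES to other generators. Adding the quantile to the report preserves identifiability (their Theorem 4.3). It also preserves elicitability if the generator has a score that is strictly increasing in the observation (their Theorem 5.3). In their Section 7, they ask whether a generator of complexity $k$ always yields a tail risk measure of complexity at most $k+1$.

We study this question for coherent generators. Our main result, Theorem 3.1, gives coherent generators of complexity at most $4n+1$ whose tail risk measures have complexity at least $5n+2$. The lower bound holds on any class of compactly supported distributions that contains all histograms with a unique $p$-quantile. Thus coherence permits no bound $k+C$, and no bound $ck+C$ with $c<5/4$.

The scores of these generators are not locally Lipschitz. For nonnegative, locally Lipschitz scores and reports bounded by a moment, Proposition 5.1 gives the bound $k+2$. Theorem 5.2 shows that it cannot be lowered to $k+1$, using a coherent generator defined by two coupled expectile-type equations.

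Counting identification equations, as in Frongillo and Kash (2021), cannot give these lower bounds, since $k+1$ equations always suffice. The closest work is Jia (2026), who separates identification from elicitation complexity for central moments. We use two ideas found there: the superdifferential of a Bayes risk is constant along the level sets of the report, and these level sets can be parametrized by dual coordinates on a transversal.

The obstruction here is specific to tails. Suppose that $F$ has a gap at its $p$-quantile. Adding mass below the gap contaminates $F_p$ from the left. This perturbation is one-sided for $F_p$ but two-sided for $F$. Every Bayes risk used for $\rho$ is therefore Lipschitz in this direction, whereas one used for $\rho^*$ need not be. We show that this mismatch costs a dimension, and that the cost can be incurred $n$ times.

Section 2 fixes the definitions. Section 3 constructs the generators, and Section 4 proves the lower bound. Section 5 treats regular scores, and Section 6 lists open questions. Two technical proofs are in the appendices.

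## 2 Preliminaries

### 2.1 Notation and tail risk measures

Let $\mathcal M^\infty$ be the compactly supported distributions on $\mathbb R$, and let $\mathcal C$ be the continuous ones among them. For $p\in(0,1)$, let $\mathcal C_p$ consist of those $F\in\mathcal C$ with a unique $p$-quantile $Q_p(F)$. A *histogram* is a distribution whose density is a step function with finitely many steps. Its support may have gaps. We write $\mathcal H_p$ for the histograms in $\mathcal C_p$.

We identify a distribution with its density when adding perturbations, and $\|\cdot\|_1$ is the $L^1$ norm of densities. The symbols $F(y)$ and $F(I)$ denote the distribution function and the mass of a set. We write $\langle h,\pi\rangle=\int h(y)\pi(y)\,dy$ and $\bar S(r,F)=\int S(r,y)\,dF(y)$.

The tail distribution is $F_p=(F-p)_+/(1-p)$. For distributions with densities,
$$\|F_p-G_p\|_1\le \|F-G\|_1/(1-p).\tag{2.1}$$
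All risk measures are law-invariant, so we apply them to distributions and to bounded random losses alike. A risk measure is *coherent* if it is monotone, translation-equivariant, positively homogeneous and convex.

### 2.2 Elicitation complexity

We use the complexity with respect to identifiable reports of Frongillo and Kash (2021).

**Definition 2.1.** A *representation* of $\rho$ on $\mathcal M$ of dimension $m$ consists of a report $T:\mathcal M\to\mathsf A\subseteq\mathbb R^m$, a score $S:\mathsf A\times\mathbb R\to\mathbb R$ and an identification function $V:\mathsf A\times\mathbb R\to\mathbb R^m$. We require that $S(r,\cdot)$ and $V(r,\cdot)$ are $\mathcal M$-integrable, that $\rho$ is a function of $T$, and that
$$\{T(F)\}=\operatorname*{arg\,min}_{r\in\mathsf A}\bar S(r,F)=\{r\in\mathsf A:\bar V(r,F)=0\},\qquad F\in\mathcal M.$$
The least such $m$ is $\operatorname{elic}(\rho,\mathcal M)$, which is infinite if there is no representation.

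The *Bayes risk* $H(F)=\inf_r\bar S(r,F)$ is concave. We use two elementary facts; compare Frongillo and Kash (2021, Lemma 8) and Jia (2026, Lemma 5).

- **(F1)** If $H$ is affine on a segment, a report that is optimal at an inner point is optimal on the whole segment.
- **(F2)** If a finite concave function on an open convex subset of $\mathbb R^d$ is affine on a segment, it has the same superdifferential at all inner points of the segment.

Both hold because a nonnegative affine function on a segment that vanishes at an inner point vanishes identically.

## 3 A family of coherent generators

**Theorem 3.1.** For every $n\ge1$ there is a coherent risk measure $\rho^*$ on $\mathcal M^\infty$ with the following properties.

(i) $\operatorname{elic}(\rho^*,\mathcal C)\le 4n+1$.

(ii) For every $p\in(0,1)$, the coherent tail risk measure $\rho(F)=\rho^*(F_p)$ satisfies $\operatorname{elic}(\rho,\mathcal M)\ge5n+2$ whenever $\mathcal H_p\subseteq\mathcal M\subseteq\mathcal M^\infty$.

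The generator will be the mean plus $n$ deviation measures. Each comes from a perturbed location-scale fit of the kind described in Huber and Ronchetti (2009).

Let $U$ be uniform on $[-1,1]$. For $1\le j\le n$, put
$$\psi_j(z)=\frac{j^2}{\sqrt{j^2+z^2}},\qquad c_j=\mathbb E\psi_j(U),\qquad \phi_j(z)=\sqrt{j^2+z^2}-c_j .$$
Then $\phi_j-z\phi_j'=\psi_j-c_j$ and $\psi_j(1)<c_j<j$. Fix $0<A<B<1$ with $\psi_j(A)<c_j$ for all $j$. Fix disjoint, nondegenerate closed intervals $I_0,\dots,I_n\subset(-A,A)$. We need three families of smooth functions.

- The function $g_j$ has compact support in $(-B,B)$ and integral zero. It is at least $1$ on $[-A,A]$, and equals $1+\mathbf 1_{\{i=j\}}$ near $I_i$.
- Let $f_\ell(z)=f(z-z_\ell)^4$ for $\ell\ge1$. Here $f=1$ on $(-\infty,-2]$, $f'<0$ on $(-2,0)$, and $f=0$ on $[0,\infty)$. The sequence $(z_\ell)$ lists each rational number in $(-2,-B)$ infinitely often.
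- The function $\chi_\ell$ is the square of a smooth function and has maximum $1$. It is positive exactly on $J_\ell=(2^{-\ell-1}w_0,2^{-\ell}w_0)$.

The positive constants $\varepsilon$, $w_0$ and $\tau_\ell$ are chosen in Lemma 3.2. For $w\in\mathbb R$ and $\mathbf t\in[0,1]^{\mathbb N}$, define
$$P(w,\mathbf t)=-\varepsilon w^2-\sum_{\ell\ge1}\ell\,\tau_\ell\,\chi_\ell(w)\exp(-t_\ell/\tau_\ell).$$
At most one summand is nonzero at any point. The $\ell$th summand is very small, but its slope in $t_\ell$ can be as large as $\ell$.

For $w\in J_\ell$ and $t\in[0,1]$, let $P_{w,t}$ be the tangent plane of $P$ in the two variables $(w,t_\ell)$ at $(w,t)$. For $w\notin\bigcup_\ell J_\ell$, let $P_{w,0}$ be the tangent line of $-\varepsilon w^2$ at $w$. Finally, for $a\in\mathbb R$, $s>0$ and $Z=(X-a)/s$, put
$$L_j(a,s;X)=s\Big\{\mathbb E\phi_j(Z)+P\big(\mathbb Eg_j(Z),(\mathbb Ef_\ell(Z))_{\ell}\big)\Big\}.$$

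**Lemma 3.2.** One can choose $\varepsilon$, $w_0$ and $\tau_\ell\to0$ such that the following hold for all $j$.

(i) If the law of $X$ is in $\mathcal C$, then $L_j(\cdot\,;X)$ is $C^3$ and has exactly one critical point $\theta_j=(a_j,s_j)$. This point is the global minimizer, and the Hessian there is positive definite. The map $\theta_j$ is $\|\cdot\|_1$-continuous on densities supported in $[-2,2]$.

(ii) With $Z_j=(X-a_j)/s_j$, the functional
$$\sigma_j(X)=s_j\big\{\mathbb E\phi_j(Z_j)-\varepsilon(\mathbb Eg_j(Z_j))^2\big\}$$
extends to a law-invariant, translation-invariant, sublinear functional on $L^\infty$. It satisfies $|\sigma_j(X)-\sigma_j(X')|\le3\,\mathbb E|X-X'|$.

(iii) We have $P_{w,t}(w',\mathbf t')\ge P(w',\mathbf t')$. Equality holds if and only if $w'=w$ and, when $w\in J_\ell$, also $t'_\ell=t$.

The proof is in Appendix A. Fix $0<\gamma\le1/(4n)$ and define
$$\rho^*(X)=\mathbb EX+\gamma\sum_{j=1}^n\sigma_j(X).$$
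By Lemma 3.2(ii), $\rho^*$ is sublinear and translation-equivariant. It is monotone because $3n\gamma<1$. So $\rho^*$ is coherent, and so is $\rho$ by the result of Liu and Wang (2021) recalled in the introduction.

*Proof of Theorem 3.1(i).* Consider reports $(a,s,w,t)$ with $s>0$ and $t\in[0,1]$, where $t=0$ if $w\notin\bigcup_\ell J_\ell$. With $z=(y-a)/s$, put
$$S_j(a,s,w,t,y)=s\big\{\phi_j(z)+P_{w,t}\big(g_j(z),(f_\ell(z))_\ell\big)\big\}.$$
By Lemma 3.2(iii), the expected score is at least $L_j(a,s;X)$. Equality holds exactly when
$$g_j(z)-w\qquad\text{and}\qquad\sum_\ell\mathbf 1_{\{w\in J_\ell\}}(f_\ell(z)-t)$$
have mean zero. In that case the expected score touches $L_j$ from above, so the two have the same gradient in $(a,s)$. By Lemma 3.2(i), the expected score has a unique minimizer. It is identified by the two displayed functions together with $\partial_aS_j$ and $\partial_sS_j$.

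Collect the $n$ reports in $x\in\mathbb R^{4n}$, and put $\Sigma(x,y)=y+\gamma\sum_jS_j$. Let $b$ be the Bayes risk of $\Sigma$. As in Frongillo and Kash (2021, Theorem 1), the score $\exp(-b)(\Sigma-b-1)$ elicits $(x,b)$, and the extra component $\Sigma-b$ identifies it. Finally,
$$\rho^*=b+\gamma\sum_js_j\sum_\ell\ell\tau_\ell\chi_\ell(w_j)\exp(-t_j/\tau_\ell)$$
is a function of $(x,b)$. ∎

**Remark 3.3.** Lemma 3.2(ii) gives $|\rho(F)-\mathrm{ES}_p(F)|\le3n\gamma\,\mathbb E|Y-\mathbb EY|$ for $Y\sim F_p$, and $\gamma$ may be arbitrarily small. The tail risk measures in Theorem 3.1 are thus small perturbations of ES.

## 4 The lower bound

Fix $p$ and a representation $(T,S,V)$ of $\rho$ on $\mathcal H_p$ of dimension $m$. A representation on a larger class restricts to one on $\mathcal H_p$, so it suffices to show $m\ge5n+2$. Uniform distributions lie in $\mathcal H_p$, so $S(r,\cdot)$ and $V(r,\cdot)$ are locally integrable. Hence the Bayes risk $H$ is defined on all histograms, with values in $[-\infty,\infty)$.

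### 4.1 Consequences of identifiability

We call $\theta_1(F_p),\dots,\theta_n(F_p)$ the *frames* of $F$. Let $F^0$ have density $p$ on $[-2,-1]$ and $(1-p)/2$ on $[-1,1]$. Its tail is the law of $U$, and the first-order conditions show that all its frames equal $(0,1)$.

Choose an open neighbourhood $\Theta$ of $(0,1)$ and an open interval $O\subset(-2,-B)$ around $-1$. Take them so small that the following hold for $(a,s)\in\Theta$ and $z=(y-a)/s$:

- $g_j(z)=0$ for $|y|\ge B$;
- $g_j(z)=1+\mathbf 1_{\{i=j\}}$ and $z>-B$ for $y\in I_i$;
- $-2<z<-B$ for $y\in O$;
- $|s-1|<1/(2n)$.

By (2.1) and Lemma 3.2(i), there is $\delta_0>0$ such that every histogram on $[-2,1]$ within distance $\delta_0$ of $F^0$ has its frames in $\Theta$ and its $p$-quantiles in $O$.

Call such a histogram $F$ *admissible* if it lies in $\mathcal H_p$, has positive density on $\bigcup_iI_i$, and has the same density as $F^0$ on $[-B,B]\setminus\bigcup_iI_i$. A *direction at $F$* is a step function with integral zero that vanishes on the latter set and wherever the density of $F$ vanishes. Small perturbations within a finite-dimensional space of directions preserve admissibility.

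Let $F$ be admissible, $Y\sim F_p$ and $(a,s)\in\Theta$. Since $g_j$ has integral zero,
$$\mathbb Eg_j\Big(\frac{Y-a}s\Big)=\frac1{1-p}\sum_{i=0}^n(1+\mathbf 1_{\{i=j\}})(F-F^0)(I_i)=:w_j(F).$$
This is affine in $F$ and does not depend on $(a,s)$. If $w_j(F)\in J_\ell$, the equation $\partial_aL_j=0$ therefore reads
$$\mathbb E\phi_j'(Z_j)=-\ell\,\chi_\ell(w_j)\exp\big(-\mathbb Ef_\ell(Z_j)/\tau_\ell\big)\,\mathbb Ef_\ell'(Z_j),\qquad Z_j=\frac{Y-a_j}{s_j}.\tag{4.1}$$
In this case put $y_j(F)=a_j+s_jz_\ell$. Only the tail mass below $y_j$ contributes to $\mathbb Ef_\ell(Z_j)$ and $\mathbb Ef'_\ell(Z_j)$.

Let $\Pi$ be the space of step functions on $I_0$ with integral zero, and define
$$N(F)=\{\pi\in\Pi:\langle V(T(F),\cdot),\pi\rangle=0\},\qquad d(F)=\dim\Pi/N(F).$$

**Lemma 4.1.** Along a continuous path of admissible histograms on which $N(F)$ is constant, the frames are constant.

*Proof.* Put $q_j(y)=\sqrt{(y-a_j)^2+j^2s_j^2}$, and let $\pi\in\Pi$. On $\Theta$, replacing $F$ by $F+u\pi$ adds $u\langle q_j,\pi\rangle/(1-p)$ to $L_j$. By the implicit function theorem, the derivative of $\theta_j$ in $u$ is an invertible linear image of
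$$\big(\langle(y-a_j)/q_j,\pi\rangle,\ \langle1/q_j,\pi\rangle\big).\tag{4.2}$$
Hence the derivative of $\rho$ is $\langle h_F,\pi\rangle/(1-p)$, where
$$h_F(y)=y+\gamma\sum_jR_j(y)/q_j(y)$$
and each $R_j$ is a monic quadratic polynomial.

If $\pi\in N(F)$, the report is constant along $F+u\pi$ for small $u$, so $\langle h_F,\pi\rangle=0$. Since $N(F)$ is constant on the path and has finite codimension, the functions $h_F$ along the path span a finite-dimensional space on $I_0$.

The constant $1$ and the square roots of distinct monic irreducible real quadratics are linearly independent over the rational functions. Indeed, analytic continuation around a zero of one quadratic changes the sign of its square root only. Also, $js_j$ determines $j$, so terms with different $j$ cannot cancel. Thus only finitely many functions $q_j$ occur along the path. By continuity, the frames are constant. ∎

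**Lemma 4.2.** Let $F$ be admissible.

(i) $d(F)\ge2n+1$.

(ii) If $w_j(F)\in\bigcup_\ell J_\ell$ for all $j$ and $p<F(y_n)<\dots<F(y_1)<F(-B)$, then $m\ge d(F)+2n+1$.

*Proof.* Let $\pi$ be a direction at $F$ with $\langle V(T(F),\cdot),\pi\rangle=0$. For small $u$, the report of $F_u=F+u\pi$ is constant. So are $\rho$ and, by Lemma 4.1, the frames.

(i) It follows that $N(F)$ is annihilated by $h_F$ and by the $2n$ functions in (4.2). These are linearly independent modulo constants, by the independence of square roots.

(ii) With the frames fixed, $\xi(y)=y+\gamma\sum_js_j\phi_j((y-a_j)/s_j)$ is strictly increasing. The formula of Rockafellar and Uryasev (2002) for ES gives
$$\rho(F_u)=\min_v\Big\{\xi(v)+\frac1{1-p}\int(\xi(y)-\xi(v))_+\,dF_u(y)\Big\}-\gamma\varepsilon\sum_js_jw_j(F_u)^2,$$
where the unique minimizer is $Q_p(F_u)$. All terms are concave in $u$ and their sum is constant, so each is affine. Hence every $w_j$ is constant, and by (F1) so is $v=Q_p(F_u)$.

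The three expectations in (4.1) are now affine in $u$. Moreover $\mathbb Ef_\ell'(Z_j)<0$, because $F(y_j)>p$. A nonconstant exponential is not a rational function, so $\mathbb Ef_\ell(Z_j)$ is constant.

Thus $\pi$ is annihilated by $2n+1$ linear forms: the mass below $v$, the linear parts of the $w_j$, and
$$\pi\mapsto\int_v^{y_j}f_{\ell}\Big(\frac{y-a_j}{s_j}\Big)\pi(y)\,dy,\qquad\text{where }w_j\in J_\ell .\tag{4.3}$$

These forms are independent on the directions at $F$. To see this, move mass out of $I_0$. Moving it to $I_j$ changes only $w_j$. Apart from the $w_i$, moving it just below $v$ changes only the first form. Moving it to an interval of positive density in $(y_{j+1},y_j)$, where $y_{n+1}=v$, changes the $j$th form in (4.3) and none with a larger index.

The common kernel of these forms contains both $\Pi$ and the kernel of $V(T(F),\cdot)$. The latter therefore has codimension at least $2n+1+d(F)$ among the directions at $F$. ∎

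### 4.2 The additional cost of elicitability

The next result is where the score enters.

**Proposition 4.3.** Let $F$ be admissible with $w_j(F)=0$, and let $\delta>0$. There is an admissible $F'$ such that

(a) $\|F'-F\|_1<\delta$, and $w_i(F')=w_i(F)$ for $i\ne j$;

(b) $w_j(F')\in\bigcup_\ell J_\ell$ and $p<F'(y_j(F'))<p+\delta$;

(c) $d(F')\ge d(F)+1$.

*Proof.* Suppose that $d(F')\le d(F)$ for every admissible $F'$ satisfying (a) and (b). Put $r=T(F)$ and $v=Q_p(F)$. Let $E$ be a complement of $N(F)$ in $\Pi$, equipped with a Euclidean norm.

*Step 1: opening a gap at the quantile.* Choose $\beta>0$ such that $(v-\beta,v+\beta)\subset O$ and the density of $F$ is a positive constant on each half of this interval. Consider step functions with integral zero and compact support in $(v,v+\beta)$. Their images under $\langle V(r,\cdot),\cdot\rangle$ form a subspace of $\mathbb R^m$. Fix finitely many such functions $\pi_i$ whose images are a basis.

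Let $\pi^\alpha$ remove all mass from $(v,v+\alpha)$ and spread it uniformly on $(v+\beta/3,v+2\beta/3)$. By dominated convergence, its image lies in this subspace and tends to zero as $\alpha\downarrow0$. For small $\alpha$, we can cancel the image with a small combination of the $\pi_i$.

This gives a histogram $F^\circ$, arbitrarily close to $F$, with $\bar V(r,F^\circ)=0$. Its density is zero on $(v,v+\alpha)$ and positive on $(v+\alpha,v+\beta)$. Every point of the segment $[F,F^\circ)$ is admissible and has report $r$. Passing to the limit, $r$ is optimal at $F^\circ$.

If $r$ is also optimal at $F^\circ+e$ for a small $e\in E$, then it is optimal at the admissible midpoint of $F$ and $F^\circ+e$. This forces $e\in N(F)$, so $e=0$. Consequently,
$$e\mapsto H(F^\circ+e)-\langle S(r,\cdot),e\rangle\quad\text{has a strict local maximum at }0.\tag{4.4}$$

*Step 2: a family on which $H$ is Lipschitz.* Write $\mathrm u_I$ for the uniform density on $I$, and put
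$$G(e,w,\mu)=F^\circ+e+w(1-p)(\mathrm u_{I_j}-\mathrm u_{I_0})+\mu\,(\mathrm u_{(v-\beta,v)}-\mathrm u_{(v+\alpha,v+\beta)}).$$
Near the origin of $E\times\mathbb R^2$, this histogram is admissible whenever $\mu\ne0$, for either sign of $\mu$. It has $w_j=w$, and the other $w_i$ are unchanged.

The concave function $H\circ G$ is finite where $\mu\neq0$, hence finite near the origin. It is therefore Lipschitz on a neighbourhood of the origin, with some constant $C>0$.

Choose a rational $z^*\in(-2,-B)$ such that $a_j+s_jz^*\in(v,v+\alpha)$ for the $j$th frame of $F^\circ$. Shrink the neighbourhood so that this point stays in a compact subset of the gap. From now on, $\ell$ is large and $z_\ell=z^*$. Choose $w^\ell\in J_\ell$ with $\chi_\ell(w^\ell)=1$, and note that $w^\ell\to0$.

For $\mu>0$, the tail of $G(e,w^\ell,\mu)$ has mass exactly $\mu/(1-p)$ below $y_j$. On this part, $Z_j-z^*$ lies in a fixed compact subset of $(-2,0)$. So (4.1) gives constants $0<C_1\le C_2$, independent of $\ell$ and $e$, with
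$$C_1\ell\mu\le\mathbb E\phi_j'(Z_j)\le C_2\ell\mu,\qquad0<\mu\le\tau_\ell.\tag{4.5}$$
Put $\mu_2=\tau_\ell$ and $\mu_1=C_1\mu_2/(2C_2)$, and let $\mu$ range over $[\mu_1,\mu_2]$.

*Step 3: dual coordinates.* Fix a small closed ball $\mathbb B\subset E$ around $0$, independent of $\ell$. For $\pi\in\Pi$ and $\eta\in E$, define
$$\Lambda(\eta,u,\mu)=\max_{e\in\mathbb B}\big\{H(G(e,w^\ell,\mu)+u\pi)-\langle S(r,\cdot),e\rangle+\eta\cdot e\big\}.$$
By (4.4) and continuity, there is $\eta_0>0$ such that no maximizer lies on $\partial\mathbb B$ when $|\eta|\le\eta_0$, $u=0$ and $\ell$ is large. The constant $\eta_0$ does not depend on $\ell$. By compactness, the same holds for $|u|<u_0$, where $u_0>0$ may depend on $\pi$ and $\ell$. We may also assume that all the histograms involved are admissible and satisfy (a) and (b).

Let $G'$ be the histogram at a maximizer. Suppose that $N(G')\cap E$ contains a nonzero vector. By identifiability, the report is constant on the entire chord of $\mathbb B$ in that direction. The maximand is then affine on the chord and has an inner maximum. So it also has a maximizer on $\partial\mathbb B$, which is excluded. Hence $N(G')\cap E=\{0\}$. Our assumption $d(G')\le\dim E$ now yields
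$$\Pi=N(G')\oplus E.\tag{4.6}$$

The maximizer is unique. Otherwise (F1), applied at the midpoint of two maximizers, would contradict (4.6). Write it as $e(\eta,u,\mu)$. By uniqueness and compactness, it is continuous and equals $\nabla_\eta\Lambda$.

By (4.6), there is a unique $e'\in E$ with $\pi+e'\in N(G')$. As a function of $(e,u,\mu)$, the maximand is affine near the maximizer in the direction $(e',1,0)$. By (F2), its superdifferential is constant along this line near the maximizer.

An interior point is a maximizer exactly when some supergradient has $E$-component zero. The $\mu$-components of these supergradients form the superdifferential $\partial_\mu\Lambda$. It follows that $e(\eta,u,\mu)$ is locally affine in $u$ with slope $e'$, and that $\partial_\mu\Lambda$ is locally constant in $u$. By connectedness, both statements hold throughout $|u|<u_0$.

Integrating in $\mu$, we find that $\Lambda(\eta,u,\mu)-\Lambda(\eta,0,\mu)$ does not depend on $\mu$. Its gradient in $\eta$ is $ue'$, so $e'$ does not depend on $\mu$ either. Since $\pi$ was arbitrary, $N$ is constant along the path
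$$\mu\mapsto G(e(\eta,0,\mu),w^\ell,\mu)$$
for each $|\eta|<\eta_0$. By Lemma 4.1, so are the frames.

*Step 4: the contradiction.* By (4.5), $\mathbb E\phi_j'(Z_j)$ increases by at least $C_1\ell\mu_2/2$ along this path. The frame is fixed and $|\phi_j'|\le1$. So (2.1) bounds the same increase by
$$C_3\big(|e(\eta,0,\mu_2)-e(\eta,0,\mu_1)|+\mu_2\big),$$
with $C_3$ independent of $\ell$. Thus $\Delta(\eta)=(\Lambda(\eta,0,\mu_2)-\Lambda(\eta,0,\mu_1))/\mu_2$ satisfies
$$|\nabla\Delta(\eta)|\ge\frac{C_1\ell}{2C_3}-1\qquad\text{for all }|\eta|<\eta_0.$$
On the other hand, $|\Delta|\le C$ by Step 2. The function $\Delta(\eta)+3C|\eta|^2/\eta_0^2$ therefore has an interior minimum on the ball $|\eta|\le\eta_0$. At that point $|\nabla\Delta|\le6C/\eta_0$. This is a contradiction for large $\ell$. ∎

*Proof of Theorem 3.1(ii).* The histogram $F^0$ has $w_1=\dots=w_n=0$, and $d(F^0)\ge2n+1$ by Lemma 4.2(i). Apply Proposition 4.3 for $j=1,\dots,n$ in turn. With $w_i$ fixed, $F(y_i(F))$ is continuous in $F$. So we can choose $\delta$ at step $j$ small enough to obtain
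$$p<F(y_j)<\dots<F(y_1)<F(-B).$$
The final histogram satisfies the assumptions of Lemma 4.2(ii) and has $d(F)\ge3n+1$. Hence $m\ge5n+2$. ∎

**Remark 4.4.** Let $V^*$ be the identification function from the proof of Theorem 3.1(i). As in Fissler et al. (2024, Remark 4.4), the function $(\mathbf 1_{\{y\le v\}}-p,\ \mathbf 1_{\{y>v\}}V^*)$ identifies on $\mathcal C_p$ a report of dimension $4n+2$ that determines $\rho$. The gap between identification and elicitation complexity is therefore unbounded among coherent risk measures, as Jia (2026) showed it to be for central moments.

## 5 Generators with regular scores

For regular scores, one further coordinate removes the need for the monotonicity condition of Fissler et al. (2024).

**Proposition 5.1.** Let $(T,S^*,V^*)$ be a $k$-dimensional representation of $\rho^*$ on $\mathcal C$. Suppose that $S^*$ is nonnegative and locally Lipschitz on $\mathbb R^k\times\mathbb R$. Suppose also that $|T(G)|\le\int g\,dG$ for all $G\in\mathcal C$ and some locally Lipschitz $g\ge0$. Then $\rho(F)=\rho^*(F_p)$ satisfies $\operatorname{elic}(\rho,\mathcal C_p)\le k+2$.

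*Proof.* Let $b(G)$ be the Bayes risk of $S^*+g$. Then $(T,b)$ takes values in $\mathsf A=\{(x,b):|x|\le b\}$. Let $C(R)\ge1$ be nondecreasing in $R$ and a Lipschitz constant of $S^*+g$ on $\{|x|\le R,\ |y|\le R\}$. Choose a continuous, strictly decreasing $\lambda$ on $[0,\infty)$ with $0<\lambda\le1/C$. On $\mathsf A$, define
$$\hat S(x,b,y)=\lambda(b)\big(S^*(x,y)+g(y)-b\big)+\int_0^b\lambda(u)\,du+\int_0^y2C(|u|+1)\,du .$$
This is a score of the form in Frongillo and Kash (2021, Theorem 1). It elicits $(T,b)$ because $\lambda>0$ and its primitive is strictly concave.

On $[-R,R]$, the first term is Lipschitz in $y$ with constant at most $\lambda(b)C(b\vee R)\le C(R)$. So $\hat S$ is strictly increasing in $y$. Following Fissler et al. (2024, Theorem 5.3), consider
$$\mathbf 1_{\{y>v\}}\hat S(x,b,y)+(\mathbf 1_{\{y\le v\}}-p)\hat S(x,b,v).$$
For each $(x,b)$, this is a strictly consistent score for $Q_p$. At $v=Q_p(F)$, its expectation is $(1-p)\int\hat S\,dF_p$. Hence it elicits $(Q_p(F),T(F_p),b(F_p))$. This report is identified by $\mathbf 1_{\{y\le v\}}-p$ together with $\mathbf 1_{\{y>v\}}(V^*,S^*+g-b)$. ∎

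The further coordinate can be necessary.

**Theorem 5.2.** Let $(x_1(Y),x_2(Y))$ minimize the expectation of
$$S^*(x,Y)=(Y-x_1)_+^2+(Y-x_2)_+^2+(Y-x_2)^2+(x_1-x_2)^2.$$
Then $\rho^*=x_2$ is coherent and satisfies the assumptions of Proposition 5.1 with $k=2$. For every $p\in(0,1)$, its tail risk measure has $\operatorname{elic}(\rho,\mathcal C_p)=4$.

*Proof.* The score is differentiable and strongly convex in $x$, so its gradient identifies the minimizer. Comparison with $x=0$ bounds $|x(Y)|$ by a multiple of $1+\mathbb EY^2$. Thus Proposition 5.1 applies.

The minimizer $x$ satisfies both of the following with equality:
$$x_1-x_2\ge\mathbb E(Y-x_1)_+,\qquad x_2-x_1\ge\mathbb E(Y-x_2)_++\mathbb E(Y-x_2).\tag{5.1}$$
It is the componentwise least solution of (5.1). To see this, let $x'$ be another solution and $h=x-x'$. If $h_1>\max(h_2,0)$, then $x'$ violates the first inequality. If $h_2>0$ and $h_2\ge h_1$, it violates the second.

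The pairs $(x,Y)$ satisfying (5.1) form a convex cone. This cone is preserved by adding a common constant and by decreasing $Y$. Hence $x_2$ is coherent. Appendix B shows that three dimensions do not suffice for $\rho$. ∎

## 6 Concluding remarks

Passing to the tail adds at most one identification equation. For coherent generators, it can nevertheless add arbitrarily many dimensions to an elicitable report. Under the assumptions of Proposition 5.1, it adds at most two to the given report, and two can be needed.

Three questions remain open. First, we do not know the largest possible growth for coherent generators, or even whether the tail complexity is always finite when that of the generator is. We make no claim that the factor $5/4$ is optimal. Second, the proof of Theorem 3.1 uses histograms with gaps, so it does not cover classes in which every support is an interval. The lower bound in Theorem 5.2 does use only smooth densities with interval support. Third, our results concern identifiable reports, and other classes of reports may behave differently.

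## Appendix A: Proof of Lemma 3.2

Fix $j$ and drop it from the notation. We first choose $\varepsilon$ and $w_0$, then the $\chi_\ell$, and finally the $\tau_\ell\le1/\ell$. Every requirement is an upper bound on these constants, so one choice serves all $j$. Constants $C_\ell$ do not depend on $\tau_\ell$ or on any random variable.

For $Z\in L^\infty$, put $w=\mathbb Eg(Z)$, $t_\ell=\mathbb Ef_\ell(Z)$ and
$$K_0(Z)=\mathbb E\phi(Z)-\varepsilon w^2,\qquad K_\ell(Z)=-\ell\tau_\ell\chi_\ell(w)\exp(-t_\ell/\tau_\ell),\qquad K=\sum_{\ell\ge0}K_\ell.$$
Then $L(a,s;X)=sK(Z)$ with $Z=(X-a)/s$. Write $D$ for the derivative on $L^\infty$. The gradient of $sK_\ell(Z)$ in $(a,s)$ is
$$\Phi_\ell(Z)=\big(-DK_\ell(Z)[1],\ K_\ell(Z)-DK_\ell(Z)[Z]\big).$$
Its Hessian is the quadratic form $(\alpha,\beta)\mapsto s^{-1}D^2K_\ell(Z)[\alpha+\beta Z,\alpha+\beta Z]$. Put $\Phi=\sum_{\ell\ge0}\Phi_\ell$ and $\|Y\|_Z^2=\mathbb E[\phi''(Z)Y^2]$.

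**Estimates for $K_0$.** Let $\kappa=(c-\psi(A))/4$. Since $g$ has compact support, we can choose $\varepsilon$ so small that
$$|DK_0[Y]|\le2\,\mathbb E|Y|,\qquad D^2K_0[Y,Y]\ge\tfrac12\|Y\|_Z^2.\tag{A.1}$$
We also require that $\varepsilon w^2\le(j-c)/4$, and that $\Phi_0$ is within $\kappa$ of $(-\mathbb E\phi'(Z),\mathbb E\psi(Z)-c)$.

The functions $\phi''$ and $\psi'$ are bounded, and $|\phi'''|,|\psi''|\le4\phi''$. Therefore
$$|D\Phi_0[Y]|\le C_0\,\mathbb E|Y|,\qquad|D^2\Phi_0[Y,Y]|\le C_0\|Y\|_Z^2.\tag{A.2}$$

**Estimates for $K_\ell$, $\ell\ge1$.** Write $t=t_\ell$ and $\tau=\tau_\ell$. The derivatives of $g$ and $f_\ell$ vanish outside $[-4,4]$, and $|f_\ell^{(i)}|\le Cf_\ell^{1-i/4}$ for $i\le3$. By Jensen's inequality, $\mathbb E|f_\ell^{(i)}(Z)|\le Ct^{1-i/4}$. Powers of $t/\tau$ are absorbed by $\exp(-t/\tau)$, so the chain rule gives
$$|D^iK_\ell[Y_1,\dots,Y_i]|\le C_\ell\,\tau^{1-i/4}\prod_{\nu=1}^i\|Y_\nu\mathbf 1_{\{|Z|\le4\}}\|_\infty,\qquad0\le i\le3.\tag{A.3}$$
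For small $\tau_\ell$, the functional $K$ is thus $C^3$ on $L^\infty$. Moreover, the sums over $\ell\ge1$ of $|K_\ell|$, of $|\Phi_\ell|$, and of the norms of the Hessians on $\{s\ge1/2\}$ can be made uniformly as small as we like.

We also need
$$|\Phi_\ell|\le C_\ell\tau^{3/4},\qquad|D\Phi_\ell[Y]|\le C_\ell\tau^{-1/4}\,\mathbb E|Y|,\qquad|D^2\Phi_\ell[Y,Y]|\le C_\ell\tau^{-1/4}\|Y\|_Z^2.\tag{A.4}$$
The first bound follows from (A.3). For the others, note that each component of $\Phi_\ell$ is a sum of terms $\Xi\,\mu\exp(-t/\tau)$. Here $\Xi$ is a smooth function of finitely many expectations of smooth, compactly supported functions, and does not depend on $\tau$. The factor $\mu$ is one of $\tau$, $\mathbb Ef_\ell'(Z)$ and $\mathbb E[Zf_\ell'(Z)]$, so $|\mu|\le C(\tau+t)^{3/4}$.

The first derivatives of $\mu$ and $t$ in the direction $Y$ are bounded by $C\,\mathbb E|Y|$. By Cauchy–Schwarz, they are also bounded by $C\sqrt t\,\|Y\|_Z$. Their second derivatives are bounded by $C\|Y\|_Z^2$. The first and second derivatives of each term are therefore at most
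$$C_\ell(1+t/\tau)(1+|\mu|/\tau)\exp(-t/\tau)\le C_\ell'\tau^{-1/4}$$
times $\mathbb E|Y|$ and $\|Y\|_Z^2$, respectively. This proves (A.4).

**Part (i).** We have $\phi\ge j-c$. For small $\tau_\ell$, this gives $K\ge\frac12\mathbb E\phi(Z)$, so $L\to\infty$ as $|a|+s\to\infty$. We may also assume $\sum_{\ell\ge1}|\Phi_\ell|\le\kappa$, whence $\partial_sL\le\mathbb E\psi(Z)-c+2\kappa$. Since the law of $X$ is continuous, $\mathbb E\psi(Z)\to0$ as $s\downarrow0$, uniformly in $a$. So $\partial_sL<0$ for small $s$, and a global minimizer exists.

Suppose first that some critical point has $|w|\le w_0$. After an affine change of $X$, we may take it to be $(0,1)$. There $\mathbb E\psi(Z)\ge c-2\kappa=\psi(A)+2\kappa$, which implies $\mathbb P(|Z|\le A)\ge2\kappa/j$. Choose $w_0\le\kappa/j$. Since $g\ge1$ on $[-A,A]$, we get
$$\mathbb P(g(Z)<0)\ge\kappa/(j\|g\|_\infty).$$
The sets $[-A,A]$ and $\{g<0\}$ are bounded and a positive distance apart. By (A.1), the Hessian of $sK_0$ is therefore at least $2\lambda I$ on the disc of radius $1/2$ around $(0,1)$. The constant $\lambda>0$ does not depend on $X$ or the $\tau_\ell$.

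Take the $\tau_\ell$ so small that the Hessian of $L$ is at least $\lambda I$ on this disc, and that $\sum_{\ell\ge1}|\Phi_\ell|\le\lambda/4$. Then the disc contains no other critical point. Outside it, the gradient of the convex function $sK_0$ differs from its value at $(0,1)$ by at least $\lambda$. At any critical point of $L$, however, this gradient has norm at most $\lambda/4$. So the critical point is unique.

Suppose next that every critical point has $|w|>w_0$. Near each of them, $L$ equals $sK_0$, whose Hessian is everywhere positive definite. Again the critical point is unique and nondegenerate.

For continuity, note that $\|\cdot\|_1$-convergence of densities on $[-2,2]$ implies locally uniform convergence of $L$. The approximating functions thus have local minimizers converging to the minimizer of the limit. These are their unique critical points.

**Part (ii).** Let $X_u=X+uY$ have a law in $\mathcal C$ for all $u$ in an interval. By part (i) and the implicit function theorem, $\theta(X_u)$ is $C^2$ in $u$. Put $Z_u=(X_u-a_u)/s_u$, and use dots for derivatives in $u$. Then
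$$s\dot Z=Y-\dot a-\dot sZ,\qquad s\ddot Z=-2\dot s\dot Z-\ddot a-\ddot sZ.$$
Differentiating $\sigma=sK_0(Z)$ gives
$$\dot\sigma=DK_0[Y]+\Phi_0\cdot\dot\theta,\qquad\ddot\sigma=sD^2K_0[\dot Z,\dot Z]+\Phi_0\cdot\ddot\theta.$$
Let $\mathbf M$ be $s$ times the Hessian of $L$. Differentiating $\Phi(Z_u)=0$ gives
$$\mathbf M\dot\theta=-D\Phi[Y],\qquad\mathbf M\ddot\theta=-sD^2\Phi[\dot Z,\dot Z].$$

If $w\notin\bigcup_\ell J_\ell$, then $\Phi_0=0$. If $w\in J_\ell$, then $\Phi=\Phi_0+\Phi_\ell$ nearby, $\Phi_0=-\Phi_\ell$ at the point, and $\mathbf M\ge\lambda I$ by the proof of part (i). In this case (A.2) and (A.4) give
$$|\Phi_0\cdot\dot\theta|\le C_\ell\tau_\ell^{1/2}\,\mathbb E|Y|,\qquad|\Phi_0\cdot\ddot\theta|\le C_\ell\tau_\ell^{1/2}s\|\dot Z\|_Z^2.$$
Choose $\tau_\ell$ with $C_\ell\tau_\ell^{1/2}\le1/2$. In both cases, (A.1) then yields $|\dot\sigma|\le3\,\mathbb E|Y|$ and $\ddot\sigma\ge0$.

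For an arbitrary bounded $X$, define $\sigma(X)=\lim_{\delta\downarrow0}\sigma(X+\delta U)$, with $U$ independent of $X$. The bound on $\dot\sigma$ shows that the limit exists and agrees with the original definition on $\mathcal C$. If $U$ is independent of $(X,Y)$, all the variables $X+uY+\delta U$ have continuous laws. So convexity and the Lipschitz bound pass to the limit. Law invariance, translation invariance and positive homogeneity follow from the definition.

**Part (iii).** Write $P=-\varepsilon w^2/2+\sum_{\ell\ge1}P^\ell(w,t_\ell)$, where
$$P^\ell(w,t)=-\varepsilon2^{-\ell-1}w^2-\ell\tau_\ell\chi_\ell(w)\exp(-t/\tau_\ell).$$
Since $\chi_\ell$ is a square, $(\chi_\ell')^2\le C_\ell\chi_\ell$. For small $\tau_\ell$ and $t\ge0$, we have $\partial_w^2P^\ell\le-\varepsilon2^{-\ell-1}$. The Hessian determinant is then at least
$$\chi_\ell(w)\exp(-t/\tau_\ell)\big(\varepsilon2^{-\ell-1}\ell/\tau_\ell-\ell^2C_\ell\big).$$
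So for small $\tau_\ell$ each $P^\ell$ is concave, and it is strictly concave in $t$ when $w\in J_\ell$. Summing the tangent inequalities of all terms proves the claim. ∎

## Appendix B: The lower bound in Theorem 5.2

We use Osband's principle and the symmetry of the Hessian (Osband, 1985; Fissler and Ziegel, 2016). Derivatives of scores are taken in the sense of distributions, so no smoothness is assumed.

Suppose that $(T,S,V)$ represents $\rho$ on $\mathcal C_p$ in dimension at most three. Let $\mathcal D$ be the convex class of smooth densities that are positive exactly on $(0,R)$ for some $R$. For $F\in\mathcal D$, put
$$r(F)=(v,x_1,x_2)=(Q_p(F),x_1(F_p),x_2(F_p)).$$
Equality in (5.1) gives $0<v<x_2<x_1<R$. This report is identified by
$$\begin{aligned}W_0&=\mathbf 1_{\{y\le v\}}-p,\\ W_1&=(1-p)(x_1-x_2)-(y-x_1)_+,\\ W_2&=(1-p)(2x_2-x_1)-(y-x_2)_+-(y\vee v)+pv.\end{aligned}$$
Their differentials in $r$ are
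$$\begin{aligned}dW_0&=\delta_v\,dv,\\ dW_1&=(1-p)(dx_1-dx_2)+\mathbf 1_{\{y>x_1\}}dx_1,\\ dW_2&=(1-p)(2dx_2-dx_1)+\mathbf 1_{\{y>x_2\}}dx_2-W_0\,dv.\end{aligned}\tag{B.1}$$
Extend $r$ to positive multiples of densities by normalization. For a test function $\pi$ on $(0,R)$, the implicit function theorem gives
$$\partial_\pi v=-\langle W_0,\pi\rangle/F'(v),\qquad\partial_\pi x=-\mathbf A^{-1}\big(\langle W_1,\pi\rangle,\langle W_2,\pi\rangle\big)^{\!\top}.\tag{B.2}$$
Here $F'$ is the density, and $\mathbf A$ is positive definite with off-diagonal entries $-(1-p)$.

**The report $T$ is a function of $r$.** Let $N$ be the space of test functions on $(0,R)$ with integral zero that are annihilated by $V(T(F),\cdot)$. By (B.2), the influence function of $\rho=x_2$ is piecewise linear, with kinks exactly at $v$, $x_2$ and $x_1$.

For $\pi\in N$ and small $u$, the influence functions at $F+u\pi$ all annihilate $N$. They span a finite-dimensional space, so only finitely many kinks occur. Hence $r(F+u\pi)$ is constant, and $N$ is annihilated by $W_0,W_1,W_2$.

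Since $N$ has codimension at most three, the components of $V(T(F),\cdot)$ lie in the span of $1,W_0,W_1,W_2$ on $(0,R)$. The constant term vanishes because they have mean zero under $F$. So every density in $\mathcal D$ with support in $[0,R]$ and the same $r$ has the same $T$.

We may therefore index the score by $r\in\Omega=r(\mathcal D)$. The set $\Omega$ is open by (B.2). It is connected, and so are its sections at fixed $v$, since they are images of convex sets.

**Osband's principle.** Extend $H$ homogeneously, and restrict it to a neighbourhood of $F$ in the span of $F$ and finitely many test functions. Include three test functions $\pi_0,\pi_1,\pi_2$ for which the matrix $(\langle W_i,\pi_k\rangle)$ is invertible. Then $r$ is a smooth submersion there.

By concavity, $\partial_\pi H=\bar S(r(\cdot),\pi)$ almost everywhere, so $\bar S(\cdot,\pi)$ is locally integrable. The distributional Hessian of $H$ has entries $d\bar S(r,\pi)(\partial_{\pi'}r)$. It vanishes when $\pi'$ is replaced by a smooth vector field tangent to the level sets of $r$. By symmetry, the same holds for $\pi$.

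Apply this to $\pi-\sum_k\alpha_k(r)\pi_k$, with the smooth coefficients chosen so that all $W_i$ annihilate it. We obtain
$$d\bar S(r,\pi)=\sum_{i=0}^2\langle W_i,\pi\rangle\,\omega_i,\tag{B.3}$$
where the one-forms $\omega_i$ have distributional coefficients and do not depend on $\pi$. They are determined by (B.3), so they are defined on all of $\Omega$.

**The form of the score.** Take the exterior derivative of (B.3) and insert (B.1). The seven distributions
$$1,\quad\delta_v,\quad\mathbf 1_{\{y>x_1\}},\quad\mathbf 1_{\{y>x_2\}},\quad W_0,\quad W_1,\quad W_2$$
are linearly independent on $(0,R)$. Pairing them with seven suitable test functions gives a smooth, locally invertible matrix, so each coefficient vanishes.

The coefficients of $\delta_v$ and the two indicators give $\omega_0=h_0\,dv$ and $\omega_i=h_i\,dx_i$. Those of $W_1$ and $W_2$ give $d\omega_1=d\omega_2=0$, and that of $1$ gives $h_1=h_2$. Hence $h_1=h_2=\lambda$ is constant on $\Omega$.

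The coefficient of $W_0$ gives $d\omega_0=dv\wedge\omega_2$. Since the sections of $\Omega$ are connected,
$$h_0=h(v)-\lambda x_2$$
for a distribution $h$ on $(0,\infty)$.

By (B.2) and (B.3), the negative Hessian of $H$ is
$$\frac{h_0}{F'(v)}\,W_0\otimes W_0+\lambda\sum_{i,k=1}^2(\mathbf A^{-1})_{ik}\,W_i\otimes W_k.$$
Concavity implies $h_0\ge0$ and $\lambda\ge0$. If $\lambda=0$, apply (B.3) to a countable separating family of test functions. It yields two nearby reports with different $x_2$ whose scores agree almost everywhere on $(0,R)$. This contradicts uniqueness of the optimal report, so $\lambda>0$.

Finally, $x_2$ is unbounded above on every section of $\Omega$. Thus $h_0\ge0$ forces $h\ge\lambda M$ on $(0,\infty)$ for every constant $M$, which is impossible. ∎
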